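\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Fc}{\mathcal F}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ac}{\mathcal A}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\qbf}{\mathbf q}
\newcommand{\fbf}{\mathbf f}
\newcommand{\Rp}{R^{\mathrm{pk}}}

\begin{document}

\title{VC Dimension and Coded Caching of Correlated Binary Files under Worst-Case Library Realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender holds $m$ correlated binary files and serves $n$ receivers, each with a cache of $M$ files, over a shared link. Hassanzadeh, Tulino, Llorca and Erkip bounded the optimal rate $R(M)$ of this network by means of entropies, and their bounds can be arbitrarily far apart. We keep their definition of the rate, an average over demands and a worst case over library realizations, and allow any memoryless joint distribution, linear or not. Let $v$ be the Vapnik--Chervonenkis dimension of its support. We give a zero-error scheme of rate at most $20v/M$ for every $n$, $m$ and demand vector. For uniform demands and $\max\{1,m/n\}\le M\le v/2$ we prove $R(M)\ge v/(8M)$, so that $R(M)=\Theta(v/M)$ in this range. For uniform demands and all $M>0$ with $n\max\{1,M\}\ge m$, a single-letter formula determines the trade-off up to absolute constant factors in both rate and memory. Analogous results hold for the peak rate, with no condition on $n$. The converses use the worst case over realizations and are not claimed in general when the library is averaged.
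\end{abstract}

\section{Introduction and Setup}\label{sec:intro}

One sender reaches receivers $1,\dots,n$ through a common noiseless link. It holds $m$ files of $F$ bits, indexed by $\Fc=\{1,\dots,m\}$, which we view as the rows $W_1,\dots,W_m$ of a binary matrix $W$. The columns of $W$ are independent, with an arbitrary common distribution $P_{\mathcal W}$ whose support is $\Cc\subseteq\{0,1\}^m$. Every receiver fills a cache of $MF$ bits before the demands are known. The receivers then draw their requests independently from $\qbf=(q_1,\dots,q_m)$, and one multicast codeword must satisfy all of them.

For independent files, coded caching \cite{MN} is optimal within a constant factor, which is about two for uniform or worst-case demands \cite{WBW,YMA}. Arbitrary popularities are treated in \cite{ZLW}. Hassanzadeh, Tulino, Llorca and Erkip \cite{HTLE} formulated the problem for correlated files, taking both the error probability and the expected codeword length in the worst case over library realizations. For uniform demands they gave a cut-set lower bound in terms of the library entropy \cite[Thm.~1]{HTLE}. Their upper bound \cite[Thm.~2]{HTLE} comes from the scheme Comp-CACM, which compresses each file against one reference file. Neither bound is tight within a constant factor (Sec.~\ref{sec:comp}).

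Later work has mostly treated small networks or special correlation structures. With the library averaged, a scheme based on Gray--Wyner coding is optimal up to explicit additive terms for two files, and for three files and two receivers \cite{HTLE2}. Inner and outer bounds for general sources appear in \cite{LWG}, where a constant gap is shown for independent files. Files assembled from independent shared blocks are studied in \cite{YG,WTJC}, and requests for linear combinations of independent files in \cite{WSJTC}. None of these works gives a constant gap for a general joint distribution with many files and receivers.

We obtain such a gap under the criterion of \cite{HTLE}. The relevant size of the library turns out to be the Vapnik--Chervonenkis (VC) dimension $v$ of $\Cc$. For every $P_{\mathcal W}$, uniform demands, and $\max\{1,m/n\}\le M\le v/2$,
\begin{equation}\label{eq:main}
\frac{v}{8M}\le R(M)\le\frac{20v}{M}.
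\end{equation}
The condition $M\ge m/n$ says that the caches together can hold the uncompressed library. The upper bound holds for every $M>0$ and every $\qbf$. Its constant is absolute, although the compressed library can be larger than $v$ files by a factor of order $\log(m/v)$. We also cover cache sizes below $1$ and above $v/2$, provided that $n\max\{1,M\}\ge m$, at the price of a constant factor in memory.

The scheme combines several known ideas. Reference files come from \cite{HTLE}, the multicast sums from \cite{MN}, and the practice of cancelling interference by computing it from cached data from \cite{WSJTC}. We remove the logarithm by chaining, as is done for empirical processes on VC classes \cite{Dudley,Haussler}. The new step is to multicast successive \emph{predictions} of each requested file, which other receivers can compute even when they cannot recover the file itself. The converses start from the sequential decoding inequality of \cite{WBW,YMA}.

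Sec.~\ref{sec:form} gives the definitions and Sec.~\ref{sec:lower} the lower bound. Sec.~\ref{sec:scheme} presents the scheme and the optimality results. Sec.~\ref{sec:comp} compares them with \cite{HTLE} and treats noisy files, and Sec.~\ref{sec:concl} lists what remains open.

\section{Problem Formulation}\label{sec:form}

\noindent{\bf Notation:} Logarithms are binary and $[x]^+=\max\{x,0\}$. The binary entropy function is $h$, and $\bar h(x)=h(\min\{x,1/2\})$. A random column is written $Y=(Y_1,\dots,Y_m)$. For $S\subseteq\Fc$, the restrictions of $Y$, $W$ and $\Cc$ to the files in $S$ are $Y_S$, $W_S$ and $\Cc_S$. We assume $|\Cc|\ge2$ and $q_f>0$ for all $f$.

The library realizations of positive probability form the set $\Cc^F$ of matrices with all columns in $\Cc$. A caching scheme has the following parts.
\begin{itemize}
\item {\bf Cache Encoder:} Receiver $u$ stores $Z_u$, an arbitrary function of $W$ with $\lfloor MF\rfloor$ bits.
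\item {\bf Multicast Encoder:} Given $W$ and the demand vector $\fbf=(f_1,\dots,f_n)$, the sender transmits a binary string $X$ of variable length $|X|$.
\item {\bf Multicast Decoders:} Receiver $u$ forms an estimate $\widehat W_{f_u}$ from $(\fbf,X,Z_u)$.
\end{itemize}
Following \cite{HTLE}, let
\begin{align*}
P_e^{(F)}&=\max_{W\in\Cc^F}\max_u\PP\big(\widehat W_{f_u}\ne W_{f_u}\big),\\
R^{(F)}&=\max_{W\in\Cc^F}\EE|X|/F,
\end{align*}
where the probability and the expectation are over the demands.

\begin{definition}
A pair $(R,M)$ is achievable if some sequence of schemes with memory $M$ has $P_e^{(F)}\to0$ and $\limsup_F R^{(F)}\le R$. The rate-memory function $R(M)$ is the infimum of such $R$. The peak rate $\Rp(M)$ is defined likewise, with $\max_{\fbf}|X|$ in place of $\EE|X|$.
\end{definition}

Clearly $R(M)\le\Rp(M)\le n$.

\begin{definition}
A set $S\subseteq\Fc$ is shattered if $\Cc_S=\{0,1\}^S$. The VC dimension \cite{VC} of the library, denoted by $v$, is the largest size of a shattered set.
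\end{definition}

We have $1\le v\le\log|\Cc|$. The Sauer--Shelah lemma \cite{Sauer,Shelah} states that $|\Cc_S|\le\sum_{i\le v}\binom{|S|}{i}$, and therefore
\begin{equation}\label{eq:sauer}
\log|\Cc_S|\le v\log(e|S|/v)\quad\text{if }|S|\ge v.
\end{equation}

\section{Lower Bound}\label{sec:lower}

The bound of \cite{HTLE} spreads the library entropy over all $m$ files. It can be much better to look at a few files and to choose the receivers in the cut after seeing who requests them.

\begin{theorem}\label{thm:lower}
For every nonempty $S\subseteq\Fc$ and every $k\in\{1,\dots,n\}$, with $q_S=\min_{f\in S}q_f$,
\begin{equation}\label{eq:lower}
R(M)\ge\frac{\log|\Cc_S|-kM}{\lceil|S|/k\rceil+1/(nq_S)}.
\end{equation}
The same bound holds for $\Rp(M)$ without the term $1/(nq_S)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Successively Refined Cache-Aided Coded Multicast (SR-CACM)}\label{sec:scheme}

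The parameters of SR-CACM are a number of layers $\ell\ge1$ and integers $n\ge t_1\ge\dots\ge t_\ell\ge0$. It has four steps.
\begin{itemize}
\item {\em Step 1:} The columns are split into blocks with a common empirical distribution, or type.
\item {\em Step 2:} Each block is compressed into layers that predict every file with increasing accuracy.
\item {\em Step 3:} Layer $j$ of each block is cached by $t_j$ receivers.
\item {\em Step 4:} The corrections between consecutive predictions of the requested files are sent by coded multicast.
\end{itemize}
In this section the constants in $O(\cdot)$ depend only on $n$, $m$ and $\ell$.

\subsection{Layered Library Compressor}

We use the necklace splitting theorem \cite{Alon}. It concerns a sequence of beads of $c$ colors in which each color occurs a multiple of $K$ times. Such a sequence can be cut in at most $(K-1)c$ places so that the intervals form $K$ collections, each holding a fraction $1/K$ of the beads of every color.

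Take $K=n!$ and regard the elements of $\Cc$ as colors. Remove fewer than $K$ columns of each color from $W$, so that the theorem applies. This gives $K$ blocks of $N\le F/K$ columns, all of the same type $P$. A header of $O(\log F)$ bits records $P$, the removed columns and their positions, the cuts, and the block of each interval. The header is sent during delivery.

Let $Y\sim P$, and let $U$ and $V$ be functions of $Y$. Their joint type on a block is determined by $P$. Given the sequence of values of $V$ on the block, at most $2^{NH(U|V)}$ sequences of values of $U$ are therefore possible \cite[Ch.~2]{CK}. We call the index of the true sequence, which has $\lceil NH(U|V)\rceil$ bits, the \emph{description of $U$ given $V$}.

\begin{definition}
A layering for $P$ is a sequence $V_0,\dots,V_\ell$ of functions of $Y\sim P$, each determined by the next, with $V_\ell=Y$. The prediction $\widehat Y_{f,j}$ is a most likely value of $Y_f$ given $V_j$, with ties broken by a fixed rule. We put $D_j=\max_f\PP(\widehat Y_{f,j}\ne Y_f)$.
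\end{definition}

A layering is fixed in advance for every $P$. The errors $D_j$ are nonincreasing in $j$. Since $h(x)\ge2x$ on $[0,1/2]$,
\begin{equation}\label{eq:bayes}
2D_j\le\max_fH(Y_f|V_j).
\end{equation}

Our layers are built from reference files. Order the files greedily, each time taking one of largest conditional entropy given its predecessors. These conditional entropies are nonincreasing. For $\epsilon\ge0$, let $S(\epsilon)$ be the initial segment on which they exceed $\epsilon$. The set $S(\epsilon)$ grows as $\epsilon$ decreases, and
\begin{equation}\label{eq:greedy}
\max_fH(Y_f|Y_{S(\epsilon)})\le\epsilon,\qquad
\epsilon|S(\epsilon)|\le H(Y_{S(\epsilon)}).
\end{equation}

\begin{example}\label{ex:layers}
Let $m=2^{16}$ and $Y_f=\mathbf 1\{f\ge\tau\}$, with $\tau$ uniform on $\Fc$. Take $V_0$ constant, $V_1=(Y_{256},Y_{512},\dots,Y_m)$ and $V_2=Y$. Then $H(V_1)=H(V_2|V_1)=8$. The first layer holds only half of the entropy, but already $D_1\le2^{-9}$.
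\end{example}

\subsection{Nested Cache Encoder}

Label the $K$ blocks by the $n!$ orderings of the receivers. For each block and each $j\ge1$, the first $t_j$ receivers in its label store the description of $V_j$ given $V_{j-1}$. Every receiver thus stores at most
\[
F\sum_{j=1}^{\ell}\frac{t_j}{n}H(V_j|V_{j-1})+O(1)
\]
bits. Since $t_j$ is nonincreasing, a receiver that stores layer $j$ of a block also stores its layers $1,\dots,j-1$.

\subsection{Coded Multicast Encoder}

The sender first transmits the header and the description of $V_0$ on every block. After that, the first $t_j$ receivers in the label of a block know $V_j$ on that block.

Fix $j\ge1$. The predictions $\widehat Y_{f,j}$ and $\widehat Y_{f,j-1}$ differ with probability at most $2D_{j-1}$. So the description of the former given the latter can be padded to $\lceil N\bar h(2D_{j-1})\rceil$ bits. Call it the $j$th \emph{correction} of file $f$ on the block. It can be computed from $V_j$ alone.

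For a set $T$ of $t_j$ receivers and a receiver $u$, let $C_{u,T}$ be the concatenation of the $j$th corrections of file $f_u$ on the $K/\binom n{t_j}$ blocks whose labels begin with the members of $T$. Every member of $T$ can compute $C_{u,T}$. For each set $Q$ of $t_j+1$ receivers, the sender transmits
\[
\bigoplus_{u\in Q}C_{u,Q\setminus\{u\}}.
\]
A receiver $u\in Q$ computes all terms but its own and subtracts them. It thereby obtains $C_{u,T}$ for all $T\not\ni u$, and it computes $C_{u,T}$ itself when $u\in T$. Starting from $\widehat Y_{f_u,0}$ and applying the corrections in order, it reaches $\widehat Y_{f_u,\ell}=Y_{f_u}$ on every block. The header then restores the file exactly.

\begin{proposition}\label{prop:scheme}
Fix $\ell$ and $t_1,\dots,t_\ell$. Suppose that every distribution $P$ on $\Cc$ has a layering with
\begin{align}
\sum_{j=1}^{\ell}\frac{t_j}{n}H(V_j|V_{j-1})&\le M,\label{eq:mem}\\
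H(V_0)+\sum_{j=1}^{\ell}\frac{n-t_j}{t_j+1}\,\bar h(2D_{j-1})&\le R.\label{eq:rate}
\end{align}
Then $\Rp(M)\le R$, and this rate is achieved with zero error.
\end{proposition}
\begin{proof}
Since $\binom n{t+1}/\binom nt=(n-t)/(t+1)$, the codeword above has at most $RF+O(\log F)$ bits for every $W$ and $\fbf$. Rounding may leave $O(1)$ bits that do not fit in a cache. These are appended to the codeword.
\end{proof}

\begin{example}
For the type in Example~\ref{ex:layers}, suppose that $t_1=pn$ and $t_2=pn/4$ are positive integers. The memory is $M=10p$ and the rate is at most $(1+4h(2^{-8}))/p<11.5/M$. The same estimate for a single layer gives $16/M$.
\end{example}

\subsection{Rate Upper Bound for SR-CACM}

By \eqref{eq:sauer}, each further $O(v)$ bits of reference data per column reduce the bound on the prediction error by a constant factor. Deep layers therefore produce short corrections, and few receivers need to cache them.

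\begin{theorem}\label{thm:upper}
For every $\Cc\subseteq\{0,1\}^m$, every $n$ and $\qbf$, and every $M>0$,
\[
R(M)\le\Rp(M)\le\min\Big\{n,\ \frac{\log|\Cc|}{M},\ \frac{20v}{M}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Order Optimality}

\begin{theorem}\label{thm:vc}
Let $M\ge1$.
\begin{enumerate}
\item If the demands are uniform and $m/n\le M\le v/2$, then \eqref{eq:main} holds.
\item For general $\qbf$, let $\Ac=\{f:q_f\ge1/(nM)\}$ and let $v_\Ac$ be the VC dimension of $\Cc_\Ac$. If $M\le v_\Ac/2$, then
\[
\frac{v_\Ac}{8M}\le R(M)\le\frac{20v_\Ac}{M}+n\sum_{f\notin\Ac}q_f .
\]
\item For every $n$, if $M\le v/2$, then
\[
\tfrac18\min\{n,v/M\}\le\Rp(M)\le\min\{n,20v/M\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is the case $\Ac=\Fc$ of part 2, whose popularity threshold is that of \cite{ZLW}. For the upper bound in part 2, send every requested file outside $\Ac$ uncoded. Apply Theorem~\ref{thm:upper} to $\Cc_\Ac$, with dummy requests for the receivers already served.

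For the lower bound, take a shattered $S\subseteq\Ac$ of size $s=v_\Ac$. Put $k=\lceil s/(4M)\rceil$ and $x=kM/s$. Since $s/(4M)\ge1/2$, we have $x\in[1/4,1/2]$. Also $k\le n$, because $s\le|\Ac|\le nM$. The denominator in \eqref{eq:lower} is at most $s/k+1+M\le M(1/x+2)$. Hence
\begin{equation}\label{eq:eighth}
R(M)\ge\frac sM\cdot\frac{x(1-x)}{1+2x}\ge\frac{s}{8M},
\end{equation}
where the last step is equivalent to $(4x-1)(2x-1)\le0$.

In part 3, take a shattered set of size $v$. If $\lceil v/(4M)\rceil\le n$, the same computation applies. Otherwise $nM<v/4$, and $k=n$ gives $\Rp(M)\ge(3v/4)/(2v/n)=3n/8$. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

To cover cache sizes below $1$ and above $v/2$, we use a finer quantity than $v$.

\begin{definition}\label{def:plan}
Let $J=\lfloor\log n\rfloor$ and $Y\sim P$. A plan for $(P,M)$ is a number $B\ge0$ and a chain $S_0\subseteq\dots\subseteq S_J\subseteq\Fc$ with
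\[
\sum_{j=0}^J2^{-j}\big[H(Y_{S_j})-B\big]^+\le M .
\]
Its cost is
\[
\frac{B}{\max\{1,M\}}+\sum_{j=0}^J2^j\max_fH(Y_f|Y_{S_j}).
\]
Let $\Phi(M)$ be the supremum, over all distributions $P$ on $\Cc$, of the least cost of a plan for $(P,M)$.
\end{definition}

The function $\Phi$ involves only entropies of subsets of a single column. It has no auxiliary random variables.

\begin{theorem}\label{thm:curve}
For every $\Cc\subseteq\{0,1\}^m$, every $n$ and every $M>0$,
\[
\tfrac1{20}\,\Phi(4M)\le\Rp(M)\le23\,\Phi(M/13).
\]
Both bounds also hold for $R(M)$ if $n\max\{1,M\}\min_fq_f\ge1$. For uniform demands this condition is $n\max\{1,M\}\ge m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:curve}.
\end{proof}

The main difficulty in Theorem~\ref{thm:curve} is that a residual entropy $a$ only guarantees corrections of size $\bar h(a)$, which exceeds $a$ by a factor of order $\log(1/a)$. We avoid this loss by applying Definition~\ref{def:plan} a second time, to the conditional distributions given the reference files. These are again distributions on $\Cc$.

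\section{Comparisons and Discussions}\label{sec:comp}

The lower bound of \cite[Thm.~1]{HTLE} is at most
\begin{equation}\label{eq:old}
\max_{1\le k\le m}\frac{[\log|\Cc|-kM]^+}{\lfloor m/k\rfloor}\le\frac{(\log|\Cc|)^2}{2mM},
\end{equation}
because $\lfloor m/k\rfloor\ge m/(2k)$. By \eqref{eq:sauer}, it tends to zero as $m\to\infty$ with $v$ and $M$ fixed. In the next two examples the demands are uniform, $n\ge m$, $1\le M\le v/2$, and $P_{\mathcal W}$ is uniform on $\Cc$. Each file is then uniformly distributed, as in \cite{HTLE}.

\begin{example}
Let $\Cc$ be the binary simplex code of dimension $d$, so that $m=2^d-1$ and $v=d$. Any two files are independent. Compression against one reference file saves nothing, and the bound of \cite[Thm.~2]{HTLE} has order $m/M$. The optimal rate has order $(\log m)/M$. For this linear library, that rate is also achieved by \cite{WSJTC}.
\end{example}

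\begin{example}
Let the files be successive versions of a document in which each bit changes at most $d$ times, where $1\le d\le m/2$. Then $v=d+1$ and $|\Cc|=2\sum_{i\le d}\binom{m-1}i$. Theorem~\ref{thm:vc} gives $R(M)=\Theta(d/M)$, however many versions there are. For fixed $d$ and $m\to\infty$, the bound \eqref{eq:old} vanishes, while the one-layer bound $\log|\Cc|/M$ grows as $d\log(m/d)/M$.
\end{example}

The constants are not optimized. In particular, the last term of Theorem~\ref{thm:upper} improves on the middle one only when $\log|\Cc|>20v$.

Independent noise on the files gives $P_{\mathcal W}$ full support, and then $v=m$. A more informative worst-case model limits the amount of noise. For $0<\rho\le1/2$, admit every library obtained from a matrix in $\Cc^F$ by flipping at most $\rho F$ bits of each file. Let $R_\rho(M)$ be the resulting rate-memory function.

\begin{corollary}\label{cor:noise}
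Let $w=v+mh(\rho)^2$. Then $R_\rho(M)\le21w/M$ for all $M>0$. For uniform demands and $\max\{1,m/n\}\le M\le w/4$, also $R_\rho(M)\ge w/(16M)$.
\end{corollary}
\begin{proof}
Put $\phi=h(\rho)$. The number of flip patterns of one file lies between $2^{\phi F-o(F)}$ and $2^{\phi F}$. The sender fixes a decomposition of the library into a matrix in $\Cc^F$ and $m$ patterns. With memory $20M/21$, Theorem~\ref{thm:upper} delivers the first part at rate at most $21v/M$. Treat the indices of the patterns as $m$ files. The scheme of \cite{MN} delivers them with memory $m\phi t/n$ and rate $\phi(n-t)/(t+1)$, for any $t\in\{0,\dots,n\}$. The choice $t=\min\{n,\lfloor nM/(21m\phi)\rfloor\}$ uses memory at most $M/21$ and rate at most $21m\phi^2/M$.

If $v\ge w/2$, the lower bound follows from \eqref{eq:main}. Otherwise $m\phi^2\ge w/2\ge2M$. Fix a matrix in $\Cc^F$ and draw the patterns independently and uniformly. The proof of Theorem~\ref{thm:lower} with $S=\Fc$ gives
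\[
R_\rho(M)\ge\frac{m\phi-kM}{\lceil m/k\rceil+m/n}.
\]
Take $k=\lceil m\phi/(4M)\rceil\le n$, so that $x=kM/(m\phi)$ lies in $[1/4,1/2]$. The denominator is at most $(M/\phi)(1/x+2)$. As in \eqref{eq:eighth}, $R_\rho(M)\ge m\phi^2/(8M)\ge w/(16M)$.
\end{proof}

One may instead average the error probability and the length over the library, as in \cite{HTLE2}. All our upper bounds remain valid under that criterion. Theorem~\ref{thm:lower} remains valid with $H(Y_S)$, computed under $P_{\mathcal W}$, in place of $\log|\Cc_S|$. Thus \eqref{eq:main} persists, in the same range, whenever some $v$ files are independent and uniform. An example is $Y_f=\mathbf 1\{\langle\alpha_f,\theta\rangle>0\}$, where $\theta$ is a standard Gaussian vector in $\mathbb R^v$ and the nonzero vectors $\alpha_f$ include an orthonormal basis. We make no optimality claim for general $P_{\mathcal W}$ under the averaged criterion.

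\section{Conclusion}\label{sec:concl}

For memoryless binary libraries, worst-case realizations and uniform demands, the optimal rate has order $v/M$ when $\max\{1,m/n\}\le M\le v/2$. When $n\max\{1,M\}\ge m$, the function $\Phi$ describes the trade-off up to constant factors in rate and memory. Both results rest on multicasting successive predictions of the requested files.

We have not determined the average rate when $n\max\{1,M\}<m$, nor the optimal treatment of files with $q_f<1/(nM)$. Constant gaps for general sources under the averaged criterion, and for unbounded alphabets, are also left open.

\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix a sequence of schemes that achieves $(R,M)$. Let $W$ have any distribution on the admitted libraries, independent of the demands. The guarantees on error and length then also hold on average over $W$, and this is all that we use. Let $\sigma$ be a uniformly random ordering of the receivers, independent of $W$, and write $Z^i=(\sigma,Z_{\sigma(1)},\dots,Z_{\sigma(i)})$.

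\begin{lemma}\label{lem:seq}
Let $k\le n$. Let $G_1,\dots,G_k$ be disjoint, possibly empty, sets of at most $r$ files each, all of popularity at least $q>0$. With $G_{<i}=G_1\cup\dots\cup G_{i-1}$,
\[
\sum_{i=1}^kH(W_{G_i}|Z^i,W_{G_{<i}})\le\Big(r+\frac1{nq}\Big)RF+o(F).
\]
If $R$ is an achievable peak rate, the term $1/(nq)$ can be omitted.
\end{lemma}
\begin{proof}
We couple $\sigma$ with the demands. Independently mark each receiver that requests a file $f\in\bigcup_iG_i$, with probability $q/q_f$. If some marked receiver requests a file in $G_i$, choose one such receiver uniformly, put it in position $i$, and let $E_i$ be the singleton containing its request. Otherwise let $E_i=\emptyset$. Fill the remaining positions with the remaining receivers, uniformly at random.

Relabeling the receivers preserves the law of this experiment and does not change the sets $E_i$. Hence $\sigma$ is uniform and independent of $(E_1,\dots,E_k)$. Since $(1-x)^n\le1/(1+nx)$ on $[0,1]$, every $f\in G_i$ satisfies
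\begin{equation}\label{eq:hit}
\PP(E_i=\{f\})=\frac{1-(1-q|G_i|)^n}{|G_i|}\ge\frac1{r+1/(nq)}.
\end{equation}

Now fix the demands, $\sigma$ and the sets $E_i$, all of which are independent of $W$. Each demand vector has a fixed positive probability, so its error probability tends to zero. Receiver $\sigma(i)$ decodes $W_{E_i}$. As in \cite[Lemma~7]{WBW}, the chain rule and Fano's inequality give
\begin{align*}
H(X)&\ge\sum_{i=1}^kI(X;W_{E_i}|Z^i,W_{E_1},\dots,W_{E_{i-1}})\\
&\ge\sum_{i=1}^kH(W_{E_i}|Z^i,W_{G_{<i}})-o(F).
\end{align*}
On the other hand,
\[
H(X)\le\EE|X|+H(|X|)\le\EE|X|+\log\big(e(1+\EE|X|)\big).
\]
Averaging over the experiment, and using the independence of $\sigma$ and $E_i$, we get
\[
\sum_{i}\sum_{f\in G_i}\PP(E_i=\{f\})H(W_f|Z^i,W_{G_{<i}})\le RF+o(F).
\]
The claim follows from \eqref{eq:hit} and subadditivity of entropy. For the peak rate, draw $\sigma$ uniformly and let receiver $\sigma(i)$ request an independent uniform element of $G_i$ whenever $G_i\ne\emptyset$. Then $\PP(E_i=\{f\})\ge1/r$. There are finitely many choices of the sets $G_i$, so the $o(F)$ term is uniform over them.
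\end{proof}

To prove the theorem, draw the columns independently from a distribution on $\Cc$ that makes $Y_S$ uniform on $\Cc_S$. Partition $S$ into $k$ sets of size at most $\lceil|S|/k\rceil$. The left side in Lemma~\ref{lem:seq} is at least
\[
H(W_S|Z^k)\ge H(W_S)-kMF=(\log|\Cc_S|-kM)F.
\]
Dividing by $F$ and letting $F\to\infty$ gives \eqref{eq:lower}. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We apply Proposition~\ref{prop:scheme} with $V_0$ constant. For any $p>0$, the integer $t=\min\{n,\lfloor np\rfloor\}$ satisfies
\begin{equation}\label{eq:round}
t/n\le p,\qquad(n-t)/(t+1)\le1/p .
\end{equation}
The choice $\ell=1$, $p=M/\log|\Cc|$ gives the bound $\log|\Cc|/M$. The bound $n$ is trivial.

For the last bound, fix $P$. For $j\ge1$ let $S_j=S(2^{-8j})$ and $H_j=H(Y_{S_j})$, and put $H_0=0$. We claim that
\begin{equation}\label{eq:size}
H_j\le(5+9j)v .
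\end{equation}
This is clear if $|S_j|\le v$. Otherwise \eqref{eq:greedy} gives $|S_j|\le2^{8j}H_j$, and \eqref{eq:sauer} shows that $x=H_j/v$ satisfies $x-\log(ex)\le8j$. The left side increases for $x\ge2$. It exceeds $8j$ at $x=5+9j$, because $2^{5+j}>3(5+9j)$ for $j\ge1$. This proves \eqref{eq:size}.

Put $p_j=4^{1-j}M/(17v)$ and $t_j=\min\{n,\lfloor np_j\rfloor\}$, and let $\ell$ be the first index with $t_\ell=0$. These parameters do not depend on $P$. Take $V_j=Y_{S_j}$ for $1\le j<\ell$, and $V_\ell=Y$. The last layer uses no memory. By \eqref{eq:round}, summation by parts and \eqref{eq:size}, the left side of \eqref{eq:mem} is at most
\begin{align*}
\sum_{j\ge1}p_j(H_j-H_{j-1})&=\sum_{j\ge1}(p_j-p_{j+1})H_j\\
&\le v\Big(14p_1+9\sum_{j\ge2}p_j\Big)=M .
\end{align*}
By \eqref{eq:bayes} and \eqref{eq:greedy}, $2D_j\le2^{-8j}$ for $1\le j<\ell$. Since $\bar h\le1$ and $h(x)\le x\log(e/x)$, the left side of \eqref{eq:rate} is at most
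\[
\frac1{p_1}\Big(1+\sum_{j\ge1}\frac{8j+3/2}{64^{j}}\Big)\le\frac{17v}{M}\cdot1.16<\frac{20v}M .
\]
\hfill$\square$

\section{Proof of Theorem \ref{thm:curve}}\label{app:curve}

\subsection{Converse}

Let $R$ be an achievable peak rate at memory $M$, or an achievable average rate under the stated condition. Fix $P$ on $\Cc$ and draw the columns independently from $P$. We construct a plan for $(P,4M)$ of cost at most $20R+o(1)$. Let $\sigma$ and $Z^k$ be as in Appendix~\ref{app:lower}, and put $r=\lceil\max\{1,M\}\rceil$.

For $k=1,\dots,n$ in turn, build $G_k$ in $r$ greedy steps. Each step adds a new file of largest entropy given $Z^k$ and all files chosen so far, including those in $G_{<k}$. Stop early if no file is left. Define $U_0=\sigma$ and
\begin{align*}
U_k&=(Z^k,W_{G_1},\dots,W_{G_k}),\\
\delta_k&=\max_fH(W_f|U_k)/F,\\
\Delta&=\sum_{k=1}^nH(W_{G_k}|Z^k,W_{G_{<k}})/F .
\end{align*}
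The numbers $\delta_k$ are nonincreasing. Each step in the construction of $G_k$ contributes entropy at least $\delta_kF$, and $\delta_k=0$ if the files have run out. For the average rate, the hypothesis gives $1/(n\min_fq_f)\le r$. In both cases Lemma~\ref{lem:seq} yields
\begin{equation}\label{eq:delta}
r\sum_{k=1}^n\delta_k\le\Delta\le2rR+o(1).
\end{equation}

For $S\subseteq\Fc$ let
\[
\mu_i(S)=H(Z_{\sigma(i)}|U_{i-1},W_S)/F\quad(1\le i\le n),
\]
with $\mu_i(S)=0$ for $i>n$, and write $\mu_i=\mu_i(\emptyset)$. We have $\mu_{i+1}(S)\le\mu_i(S)$. To see this for $i<n$, drop $Z_{\sigma(i)}$ and $W_{G_i}$ from the conditioning, and exchange positions $i$ and $i+1$ of the uniform ordering. Moreover,
\[
F\big(\mu_i-\mu_i(S)\big)=I(W_S;Z_{\sigma(i)}|U_{i-1})\quad(i\le n).
\]
Fix $k\le n$ and put $g=H(W_S|U_k)/F\le|S|\delta_k$. Expanding $I(W_S;U_k)$ and $I(W_S;U_n|U_k)$ by the chain rule gives
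\begin{align*}
H(Y_S)-g&\le\Delta+\sum_{i=1}^k\big(\mu_i-\mu_i(S)\big),\\
\sum_{i=k+1}^{2k}\big(\mu_i-\mu_i(S)\big)&\le g .
\end{align*}
Add these inequalities and use $\mu_i(S)\ge\mu_{i+k}(S)$. With $I_k=\mu_1+\dots+\mu_k$ and $c_k=2I_k-I_{2k}\ge0$, the result is
\begin{equation}\label{eq:key}
H(Y_S)\le\Delta+c_k+2|S|\delta_k\quad\text{for all }S\subseteq\Fc .
\end{equation}
The numbers $c_k$ telescope over powers of two:
\begin{equation}\label{eq:tele}
\sum_{j=0}^J\frac{c_{2^j}}{2^j}=2\sum_{j=0}^J\Big(\frac{I_{2^j}}{2^j}-\frac{I_{2^{j+1}}}{2^{j+1}}\Big)\le2\mu_1\le2M .
\end{equation}

Take the nested sets $S_j=S(4\delta_{2^j})$ and $B=2\Delta$. By \eqref{eq:greedy}, $2|S_j|\delta_{2^j}\le H(Y_{S_j})/2$. So \eqref{eq:key} gives $H(Y_{S_j})\le B+2c_{2^j}$, and by \eqref{eq:tele} this is a plan for $(P,4M)$.

Monotonicity gives $\sum_j2^j\delta_{2^j}\le2\sum_k\delta_k$. Also $r\le\max\{1,4M\}$. By \eqref{eq:greedy} and \eqref{eq:delta}, the cost of the plan is at most
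\[
\frac{2\Delta}{r}+8\sum_{k=1}^n\delta_k\le20R+o(1).
\]
Letting $F\to\infty$ and taking the supremum over $P$ proves $\Phi(4M)\le20R$.

\subsection{Achievability}

It suffices to show $\Rp(13M)\le23L$ for every $L>\Phi(M)$. We may assume $L\le n$. Put
\begin{gather*}
\bar B=L\max\{1,M\},\qquad\kappa=\max\{1,\bar B/M\},\\
j_0=\min\{J,\lfloor\log\kappa\rfloor\},\qquad k_0=2^{j_0}\le\kappa .
\end{gather*}
We distinguish two cases.
\begin{itemize}
\item {\em Case A:} $M\le\min\{1,L\}$. Here $\bar B=L=\kappa M$.
\item {\em Case B:} $M>\min\{1,L\}$. Here $\kappa=\max\{1,L\}\le n$.
\end{itemize}
In Case B, and in Case A with $j_0<J$, we have $j_0=\lfloor\log\kappa\rfloor$. Then $\kappa<2k_0$, and consequently
\begin{equation}\label{eq:k0}
L\le2k_0,\qquad\bar B\le2k_0M .
\end{equation}
By Definition~\ref{def:plan}, every distribution on $\Cc$ has a plan of cost at most $L$. Such a plan satisfies $B\le\bar B$ and, for $0\le j\le J$,
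\begin{equation}\label{eq:level}
H(Y_{S_j})\le\bar B+2^jM,\quad\max_fH(Y_f|Y_{S_j})\le2^{-j}L .
\end{equation}

{\em Layers.} Fix $P$ and such a plan for it. Let $a_j=\max_fH(Y_f|Y_{S_j})$, so that $\sum_j2^ja_j\le L$. For $j_0\le j\le J$, write $i=j-j_0$ and $j'=j_0+\lceil i/2\rceil\le j$. For each value $y$ of $Y_{S_j}$ with positive probability, choose a plan of cost at most $L$ for the conditional distribution $P(\cdot\,|Y_{S_j}=y)$. Let $T_j(y)$ be its set of index $j'$. Define
\[
A_j=Y_{T_j(Y_{S_j})},\qquad\tilde V_j=(Y_{S_j},A_{j_0},\dots,A_j),
\]
and $\tilde V_{J+1}=Y$. Each $\tilde V_j$ is determined by the next. Applying \eqref{eq:level} to the conditional distributions gives
\begin{equation}\label{eq:extra}
H(A_j|Y_{S_j})\le\bar B+2^{j'}M .
\end{equation}

We use Proposition~\ref{prop:scheme} with the layers $\tilde V_{j_0},\dots,\tilde V_{J+1}$. In Case A, $\tilde V_{j_0}$ is the transmitted layer $V_0$. In Case B, the layers are preceded by a constant $V_0$. Each layer $\tilde V_j$ other than $V_0$ is cached by $t=\lfloor n2^{-j}\rfloor$ receivers. This number is zero for $j=J+1$. Since $2^j(t+1)\ge n+1$, we have $(n-t)/(t+1)\le2^j-1$. These parameters do not depend on $P$.

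{\em Corrections.} Let $\tilde D_j$ be the largest prediction error from $\tilde V_j$, and let $\eta_j=\min\{1/2,\,2^{-j'-1}L\}$. Let $\pi\le1/2$ be the least error probability in guessing $Y_f$ given $Y_{S_j}=y$. If $A_j$ is also observed, the least error probability given $y$ is at most $\min\{\pi,\eta_j\}$, by \eqref{eq:bayes} and \eqref{eq:level} for the conditional distribution.

For $\pi\in[0,1/2]$ and $\eta\in(0,1/2]$,
\[
\min\{\pi,\eta\}\log(1/\eta)\le h(\min\{\pi,\eta\})\le h(\pi).
\]
Averaging over $y$ gives $\tilde D_j\log(1/\eta_j)\le a_j$.

Next, $\bar h(x)\le x\log(1/z)+\log(1+z)$ for $x\ge0$ and $0<z\le1$. For $x\le1/2$ this is the cross-entropy bound for the distribution $(z,1)/(1+z)$, and the right side is nondecreasing in $x$. With $z=\eta_j^4$ we obtain
\begin{equation}\label{eq:nolog}
\bar h(2\tilde D_j)\le8a_j+\tfrac32\eta_j^4 .
\end{equation}

{\em Rate.} By definition, $\eta_j\le2^{-i/2}L/(2k_0)$. Also $\eta_j\le2^{-i/2}$. This is trivial for $i=0$, and for $i>0$ it follows from \eqref{eq:k0}, since then $j_0<J$. Using the first bound once and the second three times gives $2^j\eta_j^4\le2^{-i-1}L$. By \eqref{eq:nolog}, the layers after $\tilde V_{j_0}$ contribute at most
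\[
\sum_{j=j_0}^J2^{j+1}\big(8a_j+\tfrac32\eta_j^4\big)\le16L+3L
\]
to \eqref{eq:rate}. In Case A, \eqref{eq:level} and \eqref{eq:extra} show that $\tilde V_{j_0}$ contributes $H(\tilde V_{j_0})\le2(\bar B+k_0M)\le4L$. In Case B it contributes at most $k_0-1\le L$. The total is at most $23L$.

{\em Memory.} In Case A with $j_0=J$ nothing is cached. Otherwise \eqref{eq:k0} holds. By the memory constraint of the plan and \eqref{eq:extra}, the left side of \eqref{eq:mem} is at most
\begin{align*}
&\sum_{j=j_0}^J2^{-j}\big(H(Y_{S_j})+H(A_j|Y_{S_j})\big)\\
&\qquad\le M+\sum_{j=j_0}^J2^{-j}\big(2\bar B+2^{j'}M\big)\\
&\qquad\le M+\frac{4\bar B}{k_0}+M\sum_{i\ge0}2^{-\lfloor i/2\rfloor}\le13M .
\end{align*}
Proposition~\ref{prop:scheme} gives $R(13M)\le\Rp(13M)\le23L$. \hfill$\square$

\end{document}
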